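# Nearly Tight Bounds on Rounds and Churn for Distributed Online Channel Assignment in Multi-Channel Wireless Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how quickly a distributed algorithm can assign $k$ channels to sniffers while keeping the $1-\frac1e$ coverage guarantee of Shin, Bagchi and Wang, and how much network change that guarantee can survive. We use the LOCAL model on arbitrary overhearing graphs, with unrestricted local computation and guarantees in expectation. For static networks, the ratio $1-\frac1e-\epsilon$ takes $(\epsilon+1/k)^{-1/2}$ rounds, up to factors polylogarithmic in $k$. Thus any fixed ratio below $1-\frac1e$ takes polylogarithmically many rounds, whereas $1-\frac1e$ itself takes $\Omega(\sqrt k)$. For dynamic networks, suppose that the nodes changing in one round weigh at most $\rho\le 1/400$ times the optimum. Then no algorithm whose warm-up time is independent of the network size maintains a ratio above $1-\frac1e+12/k-\rho^{2/3}/600$. We give an algorithm that matches the term $\rho^{2/3}$ up to polylogarithmic factors. Hence, for large $k$, the guarantee breaks down at a churn rate of $k^{-3/2}$, again up to such factors.

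## I. INTRODUCTION

We consider the *optimal sniffer-channel assignment* (OSCA) problem. Each node of a wireless network transmits on one of $k$ channels, each sniffer listens to one channel, and the goal is to maximize the weight of the overheard nodes. Shin, Bagchi and Wang [1] gave a distributed algorithm, DA-OSCA, that solves a linear program (LP) and rounds the solution, with ratio $1-\frac1e$ in the limit of many iterations. They also run it online, for networks whose nodes keep changing channels. They prove no bound on its convergence time, and evaluate its online behavior by simulation.

Previous lower bounds do not explain the cost of this guarantee. The hardness results of [2] concern centralized running time. The bounds of Kuhn, Moscibroda and Wattenhofer [3] apply to all constant ratios but are sublogarithmic in the degree. Other locality bounds concern ratios near one [4], or ratios beyond the reach of LP rounding [5], [6]. The closest work is by Li, Liu and Vondrák [7]. They show that approaching $1-\frac1e$ for submodular maximization needs polynomially many rounds of oracle queries. Their functions are hidden by an oracle, so their result does not apply to explicit coverage instances in a network.

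Previous algorithms leave a gap as well. Parallel algorithms for matroid constraints use $\tilde O(\epsilon^{-3})$ rounds [8], and parallel solvers for positive LPs use $\tilde O(\epsilon^{-2})$ iterations [9]. The recent accelerated method for coverage in [10] is centralized, with $\tilde O(n/\epsilon)$ iterations for $n$ sets.

In this paper, we settle the dependence on $k$, on the accuracy, and on the rate of change, up to polylogarithmic factors.

- **Rounds.** No $r$-round algorithm has a ratio above $1-\frac1e+\frac{12}{k}-\frac1{12(r+1)^2}$ (Theorem 1). Conversely, $O(\epsilon^{-1/2}\log^7(k/\epsilon))$ rounds give the ratio $1-(1-1/k)^k-\epsilon$, whatever the size, degrees and weights of the network (Theorem 2). The guarantee of DA-OSCA therefore costs $\tilde\Theta(\sqrt k)$ rounds.
- **Churn.** If the warm-up time may not grow with the network, a small churn rate $\rho$ costs $\tilde\Theta(\rho^{2/3})$ in the ratio, up to an additive $O(1/k)$ (Theorems 3 and 4). The loss is far larger than the fraction of the network that changes in a round.

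The lower bounds allow randomization and unlimited messages and computation. Both come from a ring of $\ell$ layers in which all sniffers should listen in the same direction. A set of *beacon* nodes, holding about an $\ell^{-2}$ fraction of the weight, determines that direction. Sniffers far from the beacons cannot learn it in time, and turning gradually around the ring also costs order $\ell^{-2}$. Switching the beacons every $\ell$ rounds gives churn of order $\ell^{-3}$, which explains the exponent $2/3$.

Section II defines the model. Sections III and IV give the static lower bound and the algorithm. Section V treats dynamic networks. Section VI discusses the scope of the results, and Section VII concludes.

## II. PROBLEM FORMULATION

### A. The OSCA Problem

There are nodes $N$, sniffers $S$ and channels $C$, with $k=|C|\ge2$. The *state* of node $n$ consists of its channel $c(n)$ and its weight $w_n\ge0$. In the bipartite *overhearing graph*, $s$ is adjacent to $n$ if $s$ can overhear $n$. Let $K_{s,c}$ be the set of neighbors of $s$ on channel $c$.

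An assignment tunes each sniffer $s$ to one channel $c$, which covers $K_{s,c}$. We write $\mathrm{cov}$ for the covered weight and $\mathrm{OPT}$ for its maximum. An algorithm has *ratio* $\alpha$ if $\mathbb E[\mathrm{cov}]\ge\alpha\,\mathrm{OPT}$ on every network. For a vector $v$ on nodes, $v(K)=\sum_{n\in K}v_n$.

### B. Rounds and Churn

Vertices exchange messages along the overhearing graph in synchronous rounds (the LOCAL model). A message between two sniffers that share a node, as in [1], takes two rounds. Each vertex knows $k$, the number $\nu$ of vertices, its identifier and those of its neighbors. Each node knows its current state. Private and shared random bits are allowed.

The graph is fixed, but states may change with time, independently of the random bits. The channel of $s$ at time $t$ can then depend only on the random bits, the graph and identifiers within distance $t+1$, and the state of each node $n$ at times up to $t-\mathrm{dist}(s,n)$.

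A network has *churn* $\rho$ if, for each $t$, the nodes whose state changes between $t$ and $t+1$ weigh at most $\rho\min\{\mathrm{OPT}_t,\mathrm{OPT}_{t+1}\}$. Each such node is counted with the larger of its two weights.

An algorithm *tracks with ratio* $\alpha$ at churn $\rho$ if there is a warm-up time $t_0=t_0(k,\rho)$ such that
$$\sum_{t\in I}\mathbb E[\mathrm{cov}_t]\ge\alpha\sum_{t\in I}\mathrm{OPT}_t$$
for every network with churn $\rho$ and every interval $I$ of at least $t_0$ times that begins after $t_0$.

## III. THE LOWER BOUND FOR OSCA

### A. The Ring Network

Let $b=\lfloor k/2\rfloor$. Choose two disjoint *bands* of channels, $\{(0,j):j\in[b]\}$ and $\{(1,j):j\in[b]\}$. Let $\ell\ge2$ be even. For a time horizon $t^*$, put
$$D=256b^4,\qquad \Delta=3b\ell D,\qquad m=\ell\Delta^{2t^*+7}.$$

For each $i\in\mathbb Z_\ell$, the sniffer layer $S_i$ consists of $b$ *classes* $S_{i,1},\dots,S_{i,b}$, each of $m$ sniffers. A *sheet* over a list of classes is a set of $m$ new nodes, joined to each listed class by an independent, uniformly random perfect matching. There are two kinds of nodes.

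- The node layer $N_i$ has, for each $j\in[b]$, $\ell D$ sheets over the $2b$ classes of $S_i\cup S_{i+1}$. They use channel $(i\bmod2,\,j)$.
- The *beacons* form, for each $j\in[b]$, $D$ sheets over the $b$ classes of $S_0$. Each of these nodes uses $(0,j)$ or $(1,j)$.

Identifiers are a uniformly random bijection onto $[\nu]$. All degrees are at most $\Delta$, and $\nu\le\ell\Delta m$. All nodes have the same weight, scaled so that each $N_i$ weighs $1$. The beacons then weigh $1/\ell$.

For $\sigma\in\{0,1\}$, tuning every $S_{i,j}$ to $((i+\sigma)\bmod2,\,j)$ covers all node layers and all beacons in band $\sigma$. Hence
$$\ell\le\mathrm{OPT}\le\ell+1/\ell,$$
with equality on the right when all beacons share a band. Every beacon is at distance at least $\ell+1$ from $S_{\ell/2}$.

The hidden classes play the role of the partition systems in Feige's hardness proof [11]. The chain of layers with a quadratic penalty is in the spirit of [7] and of Nesterov's worst-case quadratic [12].

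### B. The Number of Rounds

Throughout, let $\gamma=1-\frac1e+\frac{12}k$. Proofs are in the Appendix.

*Lemma 1:* Fix a deterministic algorithm, a time $t\le t^*$, and a schedule of beacon bands that does not depend on the matchings or identifiers. Take expectations over the matchings and identifiers.

(a) We always have $\mathbb E[\mathrm{cov}_t-\gamma\,\mathrm{OPT}_t]\le1/\ell$.

(b) Suppose all beacons are in band $\sigma$ at time $t$. Let $f$ be the probability that a uniformly random sniffer of $S_{\ell/2}$ is then tuned to band $(\ell/2+\sigma)\bmod 2$. Then
$$\mathbb E[\mathrm{cov}_t-\gamma\,\mathrm{OPT}_t]\le-\frac{13/16-f}{e\ell}.$$

A sniffer that has not heard from the beacons guesses $\sigma$ correctly with probability at most $1/2$. This gives our first theorem.

*Theorem 1:* For $r\ge1$, every randomized $r$-round algorithm has ratio at most
$$1-\frac1e+\frac{12}{k}-\frac{1}{12(r+1)^2}.$$
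This holds even on networks with equal weights, degrees $O(k^5r)$, and $(kr)^{O(r)}$ vertices.

In particular, the ratio $1-\frac1e$ needs $r\ge\sqrt k/12-1$. For $r=\lfloor\sqrt k/13\rfloor$, the hard networks have $\log\nu=\Theta(\sqrt k\log k)$. So when $k$ is unrestricted, this ratio needs $\Omega(\log\nu/\log\log\nu)$ rounds.

## IV. THE DISTRIBUTED ALGORITHM FOR OSCA

Let $H=-k\ln(1-1/k)$, so that $1<H\le\ln4$. Let
$$\alpha_k=1-e^{-H}=1-\Big(1-\frac1k\Big)^k\ \ge\ 1-\frac1e+\frac1{7k}.$$
The inequality follows from $(1-1/k)^k\le e^{-1-1/(2k)}\le e^{-1}\big(1-\frac1{2k+1}\big)$.

The ratio $\alpha_k$, and the idea of running continuous greedy until time $H$, are due to Feldman, Naor and Schwartz [13]. Our contribution is the number of rounds.

### A. Fractional Solutions and Rounding

For a nonnegative vector $y=(y_{s,c})$, define
$$X_n(y)=\sum_{s\text{ adjacent to }n}y_{s,c(n)},\qquad G(y)=\sum_nw_n\big(1-e^{-X_n(y)}\big).$$
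Suppose $\sum_cy_{s,c}\le H$ for every $s$. By concavity, $\sum_c(1-e^{-y_{s,c}})\le k(1-e^{-H/k})=1$. Each sniffer can therefore independently choose a channel so that $c$ has probability at least $1-e^{-y_{s,c}}$. This gives
$$G(y)\le\mathbb E[\mathrm{cov}]\le\mathrm{OPT}.\tag{1}$$

Let $M=\lceil k/\epsilon\rceil$. Nodes of degree above $M$ will be covered by a small uniform addition to $y$. In the next two subsections, all node degrees lie in $[1,M]$.

### B. The Allocation Procedure

Acceleration calls for large moves by the sniffers, and large moves can overload a node. The following procedure controls this at polylogarithmic cost.

Its input is an integer $J\ge1$, a number $\beta\ge1$, an *offer* $v_n\ge0$ at each node, and, at each sniffer, a number $\lambda_s>0$ and a positive distribution $q_s$ on $C$. Put $B=\beta J(J+1)$ and
$$\Phi_s(\pi)=\lambda_s\ln\sum_cq_{s,c}\,e^{\pi(K_{s,c})/\lambda_s}.$$

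*Lemma 2:* In $O(J^3\log M)$ rounds, Alg. 1 computes distributions $z_s$ on $C$ and prices $\pi_n\in[0,v_n]$ such that
$$\sum_nv_n\min\{B,X_n(z)\}-\sum_s\lambda_s\mathrm{KL}(z_s\|q_s)\ \ge\ \beta\,(v-\pi)(N)+\sum_s\Phi_s(\pi)-2^{-J}(M+2\beta)\,v(N).\tag{2}$$

Each sniffer $s$ simulates a population of *agents* of total mass one. An agent $a$ is a vector $\xi\in\mathbb R^C$, distributed with independent mean-zero Gumbel coordinates. Its base value for channel $c$ is $g_{a,c}=\lambda_s(\ln q_{s,c}+\xi_c)$. We use the standard Gumbel-max identity
$$\mathbb E\max_c(x_c+\xi_c)=\ln\sum_ce^{x_c}.\tag{3}$$
The geometric increments below follow Young [14], and the exponential fees follow Awerbuch, Azar and Plotkin [15]. Let $R=(J+1)\lceil\log_2(M+2)\rceil$.

**Algorithm 1** Allocation Procedure

1. Set $\pi=0$. Each agent sets $u_a=\max_cg_{a,c}$, and lets $\zeta_a$ be the point mass on a maximizing channel.
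2. Run $J$ phases, each consisting of lines 3–5.
3. Set $x_a=0\in\mathbb R^C$ for every agent. During the phase, maintain the following.
   - The *load* $Y_n$ is the total of $x_{a,c(n)}$ over the agents of the neighbors of $n$.
   - Node $n$ is *open* if $Y_n<\beta J$. Its *fee* is $\mu_n=v_n\min\{1,2^{Y_n/\beta-J}\}$.
   - The *surplus* is $\delta_{a,c}=g_{a,c}+(v-\mu)(K_{s,c})-u_a$, and $\delta_a=\max_c\delta_{a,c}$.
4. Repeat $JR$ times, in parallel, using the values at the start of each iteration.
   - Each agent with $\delta_a>0$ and $\|x_a\|_1<1$ adds $(x_{a,c}+1/M)/(J+1)$ to $x_{a,c}$, for every $c$ with $\delta_{a,c}\ge\delta_a/2$.
   - If $\|x_a\|_1$ would exceed $1$, the agent scales these increments so that it equals $1$.
   - Each unit added to $x_{a,c}$ *earns* $g_{a,c}$ plus the offers of the open nodes in $K_{s,c}$.
5. Set
$$\zeta_a\leftarrow x_a+(1-\|x_a\|_1)\zeta_a,\quad u_a\leftarrow(\text{earnings in this phase})+(1-\|x_a\|_1)u_a,\quad\pi\leftarrow\tfrac12(\pi+v-\mu).$$
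6. Output $\pi$, and the average $z_s$ of $\zeta_a$ over the agents of $s$.

### C. Accelerated Continuous Greedy

Each node keeps a potential $P_n$ and bases its offer on an extrapolated load. Each sniffer keeps multiplicative weights $q_s$. This kind of extrapolation comes from primal-dual methods such as [16]. Epochs of doubling length, together with a rule for retiring nodes, remove the dependence on degrees and weights. Set
$$F=\lceil\log_2(4kM)\rceil,\qquad J=\lceil\log_2(2200k^2M/\epsilon)\rceil,\qquad T=\lceil500J(J+1)/\sqrt\epsilon\,\rceil.$$

**Algorithm 2** Accelerated Continuous Greedy

1. Set $y=0$ and $P_n=w_ne^{-H}$. For each epoch $j=1,\dots,F$, run lines 2–4.
2. Set $\theta=\theta_j=H2^{j-1}/(2^F-1)$, $h=\theta/T$, $\beta=66/\theta$ and $B=\beta J(J+1)$. Each sniffer resets $q_s$ to the uniform distribution and sets $\lambda_s=16Bh^2\max_cP(K_{s,c})$.
3. Run $T$ steps, each as follows.
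   - Node $n$ computes $\hat L_n=\min\{B,X_n(q)\}$ and offers $v_n=p_n(\max\{0,2\hat L_n-1\})$, where $p_n(x)=P_n\int_0^he^{u(1-x)}du$.
   - Alg. 1 returns $z$ and $\pi$.
   - Node $n$ computes $L_n=\min\{B,X_n(z)\}$ and sets $P_n\leftarrow P_ne^{h(1-L_n)}$.
   - Sniffer $s$ sets $y_s\leftarrow y_s+hz_s$, multiplies each $q_{s,c}$ by $e^{\pi(K_{s,c})/\lambda_s}$, and renormalizes.
4. Let $V_n$ and $\Pi_n$ be the sums of $v_n$ and $\pi_n$ over this epoch. If $\Pi_n<V_n/2$, node $n$ *retires* and sets $P_n\leftarrow0$.

If $\lambda_s=0$, all neighbors of $s$ have zero potential and zero offers. Such a sniffer keeps $z_s=q_s$ uniform and is omitted from the analysis of that epoch.

*Lemma 3:* If node degrees lie in $[1,M]$ and $0<\epsilon\le\frac12$, Alg. 2 returns $y$ with $\sum_cy_{s,c}=H$ and $G(y)\ge(\alpha_k-\epsilon)\mathrm{OPT}$.

*Theorem 2:* For $0<\epsilon\le\frac12$, there is a randomized algorithm with ratio $\alpha_k-\epsilon$ that uses $O(\epsilon^{-1/2}\log^7(k/\epsilon))$ rounds. It needs to know only $k$ and $\epsilon$.

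Theorem 1, and Theorem 2 with accuracy $\min\{\frac12,\epsilon+\frac1{7k}\}$, give the following.

*Corollary 1:* For $0\le\epsilon\le\frac12$, an algorithm with ratio $1-\frac1e-\epsilon$ that uses $r\ge1$ rounds has $r+1\ge(12\epsilon+144/k)^{-1/2}$. This ratio is achievable in $O\big((\epsilon+1/k)^{-1/2}\log^7k\big)$ rounds.

## V. ONLINE OPERATION UNDER CHURN

In the proactive mode of [1], sniffers keep iterating as the network changes. The next theorem limits every such scheme, however it reuses past work.

*Theorem 3:* Let $0<\rho\le1/400$. Every randomized algorithm that tracks with ratio $\alpha$ at churn $\rho$ satisfies
$$\alpha\le1-\frac1e+\frac{12}k-\frac{\rho^{2/3}}{600}.$$
This holds even if all weights are equal and constant, so that only channels change.

Periodic recomputation with our algorithm matches the exponent.

*Theorem 4:* Let $0<\rho\le1/400$. There is an algorithm that, given $\rho$, tracks with ratio
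$$\alpha_k-O\big(\rho^{2/3}\log^7(k/\rho)\big)$$
at churn $\rho$. After the warm-up, its guarantee holds at every individual time.

*Corollary 2:* There are constants $c_1,c_2>0$ such that, for large $k$, tracking with ratio $1-\frac1e$ is possible at churn $c_1k^{-3/2}(\log k)^{-21/2}$ and impossible at churn $c_2k^{-3/2}$.

## VI. NOTES

The lower bounds are asymptotic in $k$, and say nothing for the three channels simulated in [1]. The hard networks are not geometric. Rounds spent on building a spanning tree or a sniffer partition, both of which [1] assumes, count as rounds here.

The hard network in Theorem 3 grows with the warm-up time. Some such condition is necessary. On a small fixed graph, the sniffers could learn the whole graph and then optimize globally from a recent snapshot.

Our algorithm sends $O(1)$ real numbers per link per round. We do not bound its local computation, which includes integration over the agents. Its guarantee is in expectation, whereas the rounding in [1] is deterministic.

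## VII. CONCLUSION

We showed that the $1-\frac1e$ guarantee for distributed sniffer-channel assignment costs $\tilde\Theta(\sqrt k)$ rounds. With a warm-up time independent of the network size, it survives churn up to $\tilde\Theta(k^{-3/2})$. The polylogarithmic gaps remain open, as do the corresponding bounds for geometric networks.

## APPENDIX

### Proof of Lemma 1

We use bounded differences for permutations [17]. Let $Z$ be a function of independent uniform bijections of total size $\Lambda$. Suppose that swapping two values of one bijection changes $Z$ by at most $d$. Revealing the values one at a time gives a martingale with differences at most $d$, so
$$\Pr[|Z-\mathbb EZ|\ge\eta]\le2e^{-\eta^2/(2\Lambda d^2)},\qquad\mathbb E|Z-\mathbb EZ|\le d\sqrt\Lambda.\tag{4}$$

**Coverage depends only on class frequencies.** A *group* consists of the sheets with a common index $j$, either in one $N_i$ or among the beacons. It has $D'\ge D$ sheets over at most $2b$ classes.

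Fix a set $U$ of sniffers in these classes. The fraction of the group with no neighbor in $U$ has mean $\prod_A(1-|U\cap A|/m)$, where $A$ ranges over the classes. Apply (4) with $d=2/(D'm)$, $\Lambda\le2bD'm$ and $\eta=1/(2b)$. A deviation of $\eta$ has probability at most $2e^{-Dm/(64b^3)}=2e^{-4bm}$.

There are at most $2^{2bm}$ sets $U$, and $2(4e^{-4})^{bm}\le1/(2b)$. Hence the maximum deviation over all $U$ has expectation at most $1/b$. In particular, this bound applies to the set of sniffers that the algorithm tunes to the group's channel.

**The classes of a layer behave alike.** Let $\hat\varphi_{i,j,c}$ be the fraction of $S_{i,j}$ tuned to $c$ at time $t$. Every sheet over one class of $S_i$ is over all of them. Exchanging two classes of $S_i$ therefore preserves the distribution of the network, including identifiers and states. So $\varphi_{i,c}=\mathbb E\hat\varphi_{i,j,c}$ does not depend on $j$.

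A swap in a matching or in the identifiers affects only sniffers within distance $t+1$ of at most four vertices. It changes $\hat\varphi_{i,j,c}$ by at most $4\Delta^{t+2}/m$. The bijections have total size at most $2\Delta\nu\le2\ell\Delta^2m$. By (4) and the choice of $m$,
$$\mathbb E|\hat\varphi_{i,j,c}-\varphi_{i,c}|\le4\Delta^{t+3}\sqrt{2\ell/m}\le\frac1{2b^2}.$$
Replacing $\hat\varphi$ by $\varphi$ in a product over at most $2b$ classes thus costs at most $1/b$ in expectation.

**The ring inequality.** For $x\in[0,b]$ we have
$$(1-x/b)^b\ge e^{-x}(1-x^2/b^2)^b\ge e^{-x}(1-x^2/b)\ge e^{-x}-1/b.$$
Together with the two preceding steps, this shows that the group of $N_i$ on channel $c$ has expected uncovered fraction at least
$$\exp\big(-b\varphi_{i,c}-b\varphi_{i+1,c}\big)-4/b.$$

Fix $\sigma\in\{0,1\}$, and let $f_i$ be the sum of $\varphi_{i,c}$ over band $(i+\sigma)\bmod2$. Put $d_i=(-1)^\sigma(f_{i+1}-f_i)$. The sum of $\varphi_{i,c}+\varphi_{i+1,c}$ over the band of $N_i$ is at most $1-d_i$. By Jensen's inequality over the $b$ groups, the expected uncovered weight of $N_i$ is at least $e^{d_i-1}-4/b$.

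We have $\sum_id_i=0$, and $e^d\ge1+d+d^2/3$ for $d\ge-1$. Let $x=f_0-f_{\ell/2}$. Cauchy–Schwarz on each half of the ring gives $\sum_id_i^2\ge4x^2/\ell$. So the node layers have expected uncovered weight at least
$$\frac\ell e+\frac{4x^2}{3e\ell}-\frac{4\ell}b.\tag{5}$$
Part (a) follows, since $4/b\le12/k$, $\mathrm{OPT}_t\ge\ell$, and the beacons weigh $1/\ell$.

For (b), the same argument shows that the expected uncovered weight of the beacons is at least
$$\frac{e^{-f_0}-4/b}\ell\ge\frac1\ell\Big(\frac{1+(1-f_0)}e-\frac4b\Big).$$
Add this to (5), and use $\mathrm{OPT}_t=\ell+1/\ell$ and $f_0=f+x$. We obtain
$$\mathbb E[\mathrm{cov}_t-\gamma\,\mathrm{OPT}_t]\le-\frac1{e\ell}\Big(\frac43x^2-x+1-f\Big).$$
Finally, $\frac43x^2-x\ge-\frac3{16}$. ∎

### Proof of Theorem 1

Take the even $\ell\in\{r,r+1\}$ and $t^*=r$. Put all beacons in a uniformly random band $\sigma$, and fix the random bits of the algorithm.

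The outputs of $S_{\ell/2}$ do not depend on $\sigma$, because the beacons are more than $r$ hops away. So the average of $f$ over $\sigma$ is at most $1/2$. Lemma 1(b) gives
$$\mathbb E[\mathrm{cov}-\gamma\,\mathrm{OPT}]\le-\frac5{16e\ell}\le-\frac1{9\ell}=-\frac{\mathrm{OPT}}{9(\ell^2+1)}\le-\frac{\mathrm{OPT}}{12(r+1)^2}.$$
Average over the random bits, and then choose a network that does no better than the average. The degree and size bounds follow from Section III-A. ∎

### Proof of Lemma 2

Write $\int$ for the sum over sniffers of the average over their agents. Let $U_i=\int u_a$ after phase $i$. There are $J^2R=O(J^3\log M)$ iterations, each taking $O(1)$ rounds.

**Loads and fees.** One iteration raises $Y_n$ by at most $(Y_n+1)/(J+1)$, because $n$ has at most $M$ neighbors. If $n$ is open, this is at most $\beta$. The load added to $n$ while it is open is therefore at most $\beta(J+1)$ per phase.

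Since $2^x-1\le x$ on $[0,1]$, an increase of $\Delta Y_n$ at an open node raises its fee by at most $\mu_n\Delta Y_n/\beta$. A closed node has the constant fee $v_n$. Hence, within one phase,
$$\sum_{\text{iterations with }n\text{ open}}\mu_n\,\Delta Y_n\ \ge\ \beta\big(\mu_n^{\rm end}-2^{-J}v_n\big)\ \ge\ 0.\tag{6}$$

**An upper bound on $U_J$.** By induction on phases,
$$u_a=\sum_c\zeta_{a,c}g_{a,c}+\sum_nv_n\kappa_{a,n}.$$
Here $\kappa_{a,n}$ is the part of $\zeta_{a,c(n)}$ that was added while $n$ was open, and is zero if $n$ is not adjacent to the agent's sniffer. Thus $\int\kappa_{a,n}\le\min\{B,X_n(z)\}$.

For a fixed sniffer, (3) gives
$$\mathbb E\sum_c\zeta_{a,c}(\xi_c+\ln z_{s,c})\le\ln\sum_cz_{s,c}=0,$$
where channels with $z_{s,c}=0$ are omitted. Hence $\mathbb E\sum_c\zeta_{a,c}g_{a,c}\le-\lambda_s\mathrm{KL}(z_s\|q_s)$. So $U_J$ is at most the left side of (2).

**Progress in one phase.** Each unit added to $x_{a,c}$ contributes, to the increase of $u_a$, the current $\delta_{a,c}$ plus the current fees of the open nodes in $K_{s,c}$. In particular, $u_a$ never decreases. So $\delta_a\le\bar v_s:=\max_cv(K_{s,c})$ always holds. Within a phase, fees only rise, so surpluses only fall.

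We claim that at the end of a phase either $\|x_a\|_1=1$ or $\delta_a^{\rm end}\le2^{-J}\bar v_s$. Suppose neither holds. Then in one of the $J$ consecutive blocks of $R$ iterations, $\delta_a$ ends above half of its starting value. The channel $c$ attaining $\delta_a$ at the end of that block was incremented, without scaling, in every iteration of the block. So $x_{a,c}+1/M$ grew by a factor $(1+\frac1{J+1})^R\ge M+2$. This gives $x_{a,c}>1$, a contradiction.

Every increment has positive surplus, and this surplus is at least $\delta_a^{\rm end}/2$. By the claim, the surplus terms contribute at least $(\delta_a^{\rm end}-2^{-J}\bar v_s)/2$ to the increase of $u_a$.

Let $\pi^i=v-\mu^{\rm end}$ for phase $i$, and let
$$\Psi(\pi)=\beta\,(v-\pi)(N)+\sum_s\Phi_s(\pi).$$
By (3), $\int\delta_a^{\rm end}=\sum_s\Phi_s(\pi^i)-U_{i-1}$. Also $\sum_s\bar v_s\le Mv(N)$. Adding the surplus terms and half of the fee bound (6), we get
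$$U_i\ge\tfrac12U_{i-1}+\tfrac12\Psi(\pi^i)-\tfrac12\,2^{-J}(M+\beta)\,v(N).$$

Let $e_i=\Psi(\pi)-U_i$, with $\pi$ taken after phase $i$. By (3), $U_0=0$, so $e_0=\beta v(N)$. Since $\Psi$ is convex, line 5 gives
$$e_i\le\tfrac12e_{i-1}+\tfrac12\,2^{-J}(M+\beta)\,v(N).$$
Hence $e_J\le2^{-J}(M+2\beta)v(N)$, which proves (2). ∎

### Proof of Lemma 3

The epoch lengths sum to $H$, so $\sum_cy_{s,c}=H$. Let $W=w(N)$. Tuning all sniffers to the heaviest channel shows that $W\le k\,\mathrm{OPT}$. The parameters satisfy
$$\beta\ge1,\qquad h\le hB\le\tfrac14,\qquad\frac1{8kM}\le\theta_1\le\frac1{kM}.$$

**Potentials and offers.** Let $\tau$ be the sum of $h$ over the completed steps, and $\tilde X_n\le X_n(y)$ the corresponding sum of $hL_n$. Until node $n$ retires,
$$P_n=w_ne^{\tau-H-\tilde X_n}.\tag{7}$$
A potential grows by a factor of at most $e^H\le4$ over any period. From the definition of the offer,
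$$hP_n/2\le hP_ne^{-2hB}\le v_n\le P_n(e^h-1).$$

Write $P^{\rm start}$ and $P^{\rm end}$ for the potentials at the start and end of an epoch, before that epoch's retirements. The lower bound on $v_n$ gives
$$V_n\ge\theta P_n^{\rm end}/8.\tag{8}$$
The upper bound and (7) give, by telescoping,
$$\sum_{\text{all steps}}v_n\le w_n(1-e^{-H})=\alpha_kw_n.\tag{9}$$
They also give
$$v_nL_n\le w_ne^{-\tilde X_n}hL_n\le2w_n\big(e^{-\tilde X_n}-e^{-\tilde X_n-hL_n}\big).$$
By telescoping and (1),
$$\sum_{\text{all steps}}\sum_nv_nL_n\le2G(y)\le2\,\mathrm{OPT}.\tag{10}$$

**One step.** Drop the index $n$. Let $P'$ be the updated potential and $x=\max\{0,2\hat L-1\}$. Then $P-P'=(L-1)p(L)$, and so
$$P-P'+v-vL=(L-1)\big(p(L)-p(x)\big).$$
On $[0,\infty)$ we have $-Ph^2\le p'\le0$. Moreover,
$$(L-1)(L-x)\le(L-\hat L)^2.$$
Indeed, if $x=2\hat L-1$, the left side equals $(L-\hat L)^2-(\hat L-1)^2$. Otherwise $\hat L<\frac12$ and $x=0$. The left side is then nonpositive for $L\le1$, and at most $(L-\frac12)^2$ for $L>1$. By the mean value theorem,
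$$P_n-P_n'+v_n\ge v_nL_n-h^2P_n(L_n-\hat L_n)^2.$$

The map $u\mapsto\min\{B,u^2\}$ is $2\sqrt B$-Lipschitz. With the triangle inequality in $\ell_2$, this gives
$$(L_n-\hat L_n)^2\le4B\sum_{s\text{ adjacent to }n}\big(\sqrt{z_{s,c(n)}}-\sqrt{q_{s,c(n)}}\big)^2.$$
Now use $P\le4P^{\rm start}$, the definition of $\lambda_s$, and the standard inequality $\sum_c(\sqrt{z_c}-\sqrt{q_c})^2\le\mathrm{KL}(z\|q)$. We obtain
$$\sum_n(P_n-P_n'+v_n)\ge\sum_nv_nL_n-\sum_s\lambda_s\mathrm{KL}(z_s\|q_s).\tag{11}$$

**One epoch.** Let $A_j$ be the sum of the right side of (11) over epoch $j$. The update of $q_s$ makes the terms $\Phi_s$ telescope:
$$\sum_{\text{steps}}\Phi_s(\pi)=\lambda_s\ln\Big(\frac1k\sum_ce^{\Pi(K_{s,c})/\lambda_s}\Big)\ge\max_c\Pi(K_{s,c})-\lambda_s\ln k.$$
Define
$$\Gamma_j=\sum_s\max_c\Pi(K_{s,c}),\qquad\Lambda_j=\theta_j\sum_s\max_cP^{\rm start}(K_{s,c}).$$
Summing (11) and (2) over the epoch gives
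$$(P^{\rm start}-P^{\rm end}+V)(N)\ \ge\ A_j\ \ge\ \beta\,(V-\Pi)(N)+\Gamma_j-\mathrm{Reg}_j-\mathrm{Err}_j,\tag{12}$$
where $\mathrm{Err}_j=2^{-J}(M+2\beta)V(N)$ and
$$\mathrm{Reg}_j=\ln k\sum_s\lambda_s=\frac{1056\,J(J+1)\ln k}{T^2}\,\Lambda_j\le\frac{\epsilon\,\Lambda_j}{200F}.$$
The last inequality uses $F\ln k\le J^2$. Since $\beta\le528kM$ in every epoch, (9) gives
$$\sum_j\mathrm{Err}_j\le2^{-J}\cdot1057kM\cdot W\le\epsilon\,\mathrm{OPT}/2.$$

**The regret stays small.** We show by induction that $\Lambda_j\le96\,\mathrm{OPT}$. First, $\Lambda_1\le\theta_1MW\le\mathrm{OPT}$.

If the bound holds for $j$, then $\mathrm{Reg}_j\le\epsilon\,\mathrm{OPT}/(2F)$. By (10), $A_j\le2\,\mathrm{OPT}$, so (12) gives $\Gamma_j\le3\,\mathrm{OPT}$. By (8), a node that does not retire satisfies $\theta_jP_n^{\rm end}\le8V_n\le16\Pi_n$. Since $\theta_{j+1}=2\theta_j$, we get $\Lambda_{j+1}\le32\Gamma_j\le96\,\mathrm{OPT}$.

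Consequently $\sum_j(\mathrm{Reg}_j+\mathrm{Err}_j)\le\epsilon\,\mathrm{OPT}$.

**Comparison with the optimum.** Let $N^*$ be the set covered by an optimal assignment. Then $\Gamma_j\ge\Pi(N^*)$. We have $\beta-1\ge64/\theta$, so by (8) a node retiring in epoch $j$ satisfies
$$(\beta-1)(V_n-\Pi_n)\ge4P_n^{\rm end}.$$
Since $V\ge\Pi$ at every node, (12) yields
$$(P^{\rm start}-P^{\rm end})(N)+V(N\setminus N^*)\ge4\sum_{n\text{ retires in }j}P_n^{\rm end}-\mathrm{Reg}_j-\mathrm{Err}_j.$$

Let $P_n^{\rm last}$ be the potential of $n$ just before it retires, or its final potential if it never retires. Summing over epochs and applying (9), we get
$$P^{\rm last}(N)+4\sum_{n\text{ retires}}P_n^{\rm last}\le(1-\alpha_k)W+\alpha_k(W-\mathrm{OPT})+\epsilon\,\mathrm{OPT}.$$
By (7), $w_ne^{-X_n(y)}$ is at most $P_n^{\rm last}$ if $n$ never retires, and at most $4P_n^{\rm last}$ otherwise. The left side is therefore at least $W-G(y)$. This gives $G(y)\ge(\alpha_k-\epsilon)\mathrm{OPT}$. ∎

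### Proof of Theorem 2

Ignore isolated nodes. Run Alg. 2 on the nodes of degree at most $M$. Let $y'$ be its output and $\mathrm{OPT}'$ the optimum for those nodes. Put
$$y_{s,c}=(1-\epsilon)y'_{s,c}+\epsilon H/k,$$
so that $\sum_cy_{s,c}=H$.

Each node of degree above $M$ has $X_n(y)\ge H$, and contributes at least $\alpha_kw_n$ to $G(y)$. By concavity and Lemma 3, the other nodes contribute at least
$$(1-\epsilon)(\alpha_k-\epsilon)\mathrm{OPT}'\ge(\alpha_k-2\epsilon)\mathrm{OPT}'.$$
Thus $G(y)\ge(\alpha_k-2\epsilon)\mathrm{OPT}$, and the rounding in (1) achieves this value in expectation.

The number of rounds is $O(FTJ^3\log M)=O(\epsilon^{-1/2}\log^7(k/\epsilon))$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

### Proof of Theorem 3

Let $\ell$ be the least multiple of $20$ with $\ell^3\ge20/\rho$. Then $\ell\le2(20/\rho)^{1/3}$. Period $p\ge0$ consists of the times $p\ell+1,\dots,(p+1)\ell$. Given the warm-up time $t_0$, choose an interval $I$ of whole periods that begins after $t_0$ and has length at least $t_0$. Let $t^*$ be its last time.

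Split the beacons into $\ell/20$ equal batches, all initially in band $0$. Draw independent uniform bits $\sigma_p$. At time $p\ell+u$, for $1\le u\le\ell/20$, put batch $u$ in band $\sigma_p$. A batch weighs $20/\ell^2$ and the optimum is at least $\ell$, so the churn is at most $20/\ell^3\le\rho$.

Fix the random bits of the algorithm. At the first $\ell/20$ times of a period, apply Lemma 1(a). At the remaining times, all beacons are in band $\sigma_p$. The outputs of $S_{\ell/2}$ depend only on beacon states at times up to $t-\ell-1<p\ell$, and hence not on $\sigma_p$. As in Theorem 1, averaging Lemma 1(b) over $\sigma_p$ gives the bound $-1/(9\ell)$. Therefore
$$\frac1{|I|}\sum_{t\in I}\mathbb E[\mathrm{cov}_t-\gamma\,\mathrm{OPT}_t]\le\frac1{20\ell}-\frac{19}{20}\cdot\frac1{9\ell}=-\frac1{18\ell}.$$

Since $\mathrm{OPT}_t\le\ell+1/\ell$ and $18(\ell^2+1)\le600\rho^{-2/3}$, we have $\frac1{18\ell}\ge\frac{\rho^{2/3}}{600}\mathrm{OPT}_t$. Average over the random bits, and choose a network and schedule that do no better than the average. They satisfy
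$$\sum_{t\in I}\mathbb E[\mathrm{cov}_t]\le\Big(\gamma-\frac{\rho^{2/3}}{600}\Big)\sum_{t\in I}\mathrm{OPT}_t.\qquad∎$$

### Proof of Theorem 4

Let $\epsilon=\rho^{2/3}$, and let $r=O(\rho^{-1/3}\log^7(k/\rho))$ be the number of rounds in Theorem 2. Every $r$ rounds, the nodes record their states and the algorithm restarts on this snapshot. The sniffers use the latest completed assignment. At any time $t\ge r$, that assignment comes from a snapshot at a time $t'>t-2r$.

If $2\rho r>1$, the claimed bound is trivial. Otherwise, the definition of churn gives $\mathrm{OPT}_u\le(1+\rho)\mathrm{OPT}_{u+1}$ for all $u$. The total weight changed between $t'$ and $t$ is then at most
$$\omega=2\rho r(1+\rho)^{2r}\,\mathrm{OPT}_t\le6\rho r\,\mathrm{OPT}_t.$$
Between these times, the optimum and the coverage of any fixed assignment each change by at most $\omega$. Hence
$$\mathbb E[\mathrm{cov}_t]\ge(\alpha_k-\epsilon)\mathrm{OPT}_{t'}-\omega\ge(\alpha_k-\epsilon-12\rho r)\,\mathrm{OPT}_t.$$
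Since $\epsilon+12\rho r=O(\rho^{2/3}\log^7(k/\rho))$, the theorem follows. Corollary 2 follows from Theorems 3 and 4 together with $\alpha_k\ge1-\frac1e+\frac1{7k}$. ∎
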